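# The KV Cache Is Necessary: A Tight Time and Memory Trade-off for Standard and Tensor Transformer Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The key-value (KV) cache of a transformer grows with depth, yet it is a function of the prompt, which does not. Communication lower bounds therefore cannot explain why the whole cache should be stored. We determine the cost of not storing it.

Consider $n$ tokens and $L\ge 2$ layers of fixed width, each with $H$ softmax heads of order $k$. Order $k=1$ is standard attention and $k=2$ is tensor attention. Suppose the memory falls short of the cache by the share of $m$ tokens. We prove that, for almost every choice of attention weights, exact decoding of the next token in the real-number model takes
$$\Theta\big(LH(n^k+m^{k+1})\big)$$
operations. The lower bound is unconditional. It allows an arbitrary compressor, free access to the prompt and unlimited scratch space. Thus saving any constant fraction of the cache slows decoding by a factor $\Omega(n)$, and recomputing the oldest tokens is optimal. We also prove the same trade-off at finite precision for a model with a black-box attention kernel, even if the decoder is right only 1% of the time.

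## 1 Introduction

An autoregressive transformer keeps keys and values for every past token in every layer. This cache is a major memory cost of long-context inference, and much work aims to compress it.

The theory of this problem began with one attention head. Haris and Onak [HO25] showed that a head of dimension $d=\Omega(\log n)$ needs $\Omega(nd)$ bits. Nearly tight bounds for approximate attention followed [CFI+26]. Chen, Li, Liang, Shi, Song and Tian [CLL+25] asked how memory trades against time in tensor attention. They compared two cache layouts and proved space bounds for each.

These arguments measure information, so they cannot exceed the size of the prompt. A decoder can store the prompt alone and rerun the network for each new token, with memory independent of the depth. In this sense the cache is redundant [QZS+26]. If it is needed, the reason must be computational. The known bounds do not exclude a code, perhaps mixing layers and positions, that is far shorter than the cache and just as fast to use. This leaves the following question.

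> *With a given amount of memory, how fast can any algorithm decode the next token of a deep transformer?*

We answer it for exact decoding at every memory budget. The contributions are these.

- **A tight trade-off.** The optimal time is $\Theta(LH(n^k+m^{k+1}))$ when the memory is short by $m$ tokens (Theorem 4.1 and Corollary 4.2). This holds for almost all attention weights and almost all inputs. The model includes rotary embeddings, RMS normalization, grouped queries and standard smooth feed-forward blocks.
- **Necessity of the cache.** Decoding within a constant factor of the cached speed requires a $1-O(n^{-1/(k+1)})$ fraction of the cache, even if the prompt is stored for free. To our knowledge, this is the first memory lower bound for softmax decoding that exceeds the size of the prompt.
- **A finite-precision counterpart.** The trade-off also holds for a constructed model with a finite vocabulary and a black-box kernel, against decoders that may err with probability 0.99 (Theorem 6.2).

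The main theorem concerns real embeddings and exact outputs. It does not rule out lossy compression of a particular trained model.

**Roadmap.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the lower bound, and Section 5 gives the matching algorithm. Section 6 treats finite precision and Section 7 concludes. Appendix A credits the techniques, and Appendix B proves the lower bound.

## 2 Related Work

**Memory bounds for attention.** Space and coreset bounds for one head appear in [HO25, KSH+25, CFI+26, LAK26]. They allow approximation, which our main theorem does not. They do not address depth or charge for recomputation.

**Tensor attention.** Higher-order attention is studied in [SHT23, AS24]. The closest work is [CLL+25]. Its time bound compares two specific procedures. Its $\Omega(n^2d)$ space bound is proved for arbitrary $n^2\times d$ matrices, whereas matrices with Kronecker structure have $O(nd)$ parameters. We keep this structure and bound all decoders in our model.

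**Time bounds for transformers.** Saha, Xu, Ye and Yu [SXYY26] prove that a forward pass needs $LHn^{2-o(1)}$ time under SETH. They also give lower bounds for arithmetic circuits with exponential and logarithm gates when the embedding dimension is large. Our programs include those circuits. Their bounds concern evaluation from scratch, while our decoder holds advice that may be much longer than its input.

**Recomputation in systems.** Keys and values can be rebuilt from hidden states [QZS+26]. Pensieve [YLL25] prefers to drop the leading tokens of a conversation because they are cheapest to recompute. Our upper bound is this known strategy. The new result is its optimality.

## 3 Preliminary

Section 3.1 fixes notation. Sections 3.2, 3.3 and 3.4 define programs, transformers and decoders.

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The entrywise product is $\odot$, and $Df$ is the Jacobian matrix of $f$. For a position $i$, let $\mathbf i=(i,\dots,i)\in[i]^k$. Analytic means real analytic. A set is *non-null* if it has positive Lebesgue outer measure. The prompt is $X\in\mathbb R^{n\times d}$, and the new token $y\in\mathbb R^d$ has position $N=n+1$.

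### 3.2 Programs and Their Cost

The *order* of an analytic function $\varphi(t)$ on an open interval is the transcendence degree of $\mathbb R(t,\varphi,\varphi',\varphi'',\dots)$ over $\mathbb R(t)$. The square root has order 0. The functions $\exp,\log,\sin,\tanh$ and SiLU have order 1, and GELU has order at most 2.

**Definition 3.1 (Program).** A *program* is a finite straight-line computation on real inputs. Its steps are:

- real constants and the operations $+,-,\times,\div$, at cost 0;
- taking a simple root of a polynomial with computed coefficients, along an analytic branch defined on an open set, at cost 0;
- applying a unary analytic function of finite order, at a cost equal to its order.

The cost of a program is the sum of the costs of its steps. A program computes an analytic map on an open domain.

### 3.3 Transformers with KV Cache

**Definition 3.2 (Order-$k$ transformer).** Fix $L\ge2$ layers, $H$ heads of dimension $d_0$, and width $d=Hd_0$. Partition the heads into $G$ groups, and fix a cache width $r$ with
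$$\max\{k,d_0\}\le r\le\min\{d,\,2kGd_0\}.$$
Also fix:

- invertible positional matrices $R_i\in\mathbb R^{d_0\times d_0}$;
- a normalization $\nu(x)=x$ or $\nu(x)=x/\sqrt{\epsilon_0+\|x\|^2/d}$ with $\epsilon_0>0$;
- feed-forward maps $f_\ell:\mathbb R^d\to\mathbb R^d$ with $\det Df_\ell\not\equiv0$, each computed on all of $\mathbb R^d$ by a program of cost at most $\tau$.

The *attention weights* of a layer are $C\in\mathbb R^{r\times d}$, $O\in\mathbb R^{d\times d}$, $Q_h\in\mathbb R^{d_0\times d}$ and $K_{h,t},V_{h,t}\in\mathbb R^{d_0\times r}$, for $h\in[H]$ and $t\in[k]$. Heads in one group share their $K$ and $V$ matrices. On inputs $x_1,\dots,x_N$, the layer computes the following for $J=(j_1,\dots,j_k)\in[i]^k$:
$$
\begin{aligned}
&\bar x_i=\nu(x_i),\qquad c_i=C\bar x_i,\qquad q_{h,i}=R_iQ_h\bar x_i,\\
&\kappa_{h,J}=\bigodot_{t=1}^kR_{j_t}K_{h,t}c_{j_t},\qquad v_{h,J}=\bigodot_{t=1}^kV_{h,t}c_{j_t},\\
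&g_{h,i,J}=\langle q_{h,i},\kappa_{h,J}-\kappa_{h,\mathbf i}\rangle,\qquad z_{h,i,J}=\exp(g_{h,i,J}),\qquad \pi_{h,i,J}=\frac{z_{h,i,J}}{\sum_{J'\in[i]^k}z_{h,i,J'}},\\
&a_{h,i}=\sum_{J\in[i]^k}\pi_{h,i,J}v_{h,J},\qquad u_i=x_i+O(a_{1,i},\dots,a_{H,i}).
\end{aligned}
$$
Superscripts denote layers. Layer $\ell$ reads $x^{\ell-1}$ and outputs $x_i^\ell=f_\ell(u_i^\ell)$. The input is $x^0=(X,y)$, and the output is $F(X,y)=x_N^L$.

Subtracting the score of $\mathbf i$ does not change the softmax, and it makes $z_{h,i,\mathbf i}=1$. With $r=\min\{d,2kGd_0\}$, the factorization through $C$ is no restriction. We then recover ordinary attention for $k=1$ and the tensor attention of [AS24, CLL+25] for $k=2$. Smaller $r$ models a latent cache. A SwiGLU block has cost at most its hidden width, and an attention-only model has $\tau=0$.

The vectors $c_i^\ell$ determine all keys and values, and $c_i^1$ can be read from the prompt at no cost. So *the cache* means $(c_i^\ell)_{2\le\ell\le L,\ i\le n}$. It consists of $(L-1)nr$ numbers.

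### 3.4 Decoders

**Definition 3.3 (Decoder).** A *decoder with memory $S$ and cost $T$* is a countable family of programs of cost at most $T$ with the following property. For each $X$ in some non-null set, there is a state $\sigma\in\mathbb R^S$ such that, for a non-null set of $y$, some program in the family maps $(X,\sigma,y)$ to $F(X,y)$.

This definition is deliberately generous. The programs may depend on the weights. The map $X\mapsto\sigma$ need not be computable or measurable.

A real RAM with these operations, comparisons, rounding and random bits has countably many execution paths, and each path is a program. So the definition covers such a machine if it succeeds with any positive probability on an input distribution with a density. It also covers any finite amount of discrete side information.

## 4 Time and Memory Barriers for Exact Decoding

Section 4.1 states the lower bound, Section 4.2 derives the trade-off, and Section 4.3 outlines the proof. For $0\le m\le n$, put
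$$S(m)=(L-1)(n-m)r,\qquad T_0(m)=LH(N^k-1)+(L-1)H\sum_{i=1}^m(i^k-1).$$

### 4.1 Lower Bound for Arbitrary Compression

**Theorem 4.1 (Simplified version of Theorem B.9).** Fix an architecture as in Definition 3.2. For almost every choice of attention weights:

- Every decoder, whatever its memory, has cost $T\ge T_0(0)-\tau L$.
- Every decoder with memory $S\le S(m)$ has cost $T\ge T_0(m)-LN(2d+\tau)$.

The bounds also apply, less an additive $d$, to decoders that return the next-token distribution $\mathrm{softmax}(U\nu(F))$, provided the differences of the rows of $U$ span $\mathbb R^d$. In that case $d$ logarithms recover $F$.

### 4.2 The Tight Trade-off

**Corollary 4.2.** Suppose that:

- the attention weights are as in Theorem 4.1;
- $T^*(m)$ is the least cost of a decoder with memory $S(m)$;
- in asymptotic statements, $k,d,\tau$ are fixed, $n\to\infty$, and $L\ge2$ is arbitrary.

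Then:

- $|T^*(m)-T_0(m)|\le LN(2d+\tau)$, and $T^*(m)=\Theta(LH(n^k+m^{k+1}))$.
- For fixed $\epsilon\in(0,1]$, storing a $1-\epsilon$ fraction of the cache size has optimal cost
$$(1+o(1))\,\frac{\epsilon^{k+1}}{k+1}\,(L-1)Hn^{k+1}.$$
- Cost $O(LHn^k)$ is achievable if and only if $m=O(n^{k/(k+1)})$.

*Proof.* Theorem 4.1 and Lemma 5.1 below give the first inequality. Its error term is $O(Ln)$. This is $O(T^*(m))$ by the first part of Theorem 4.1, so $T^*(m)=\Theta(T_0(m))$. The rest follows from $\sum_{i\le m}i^k=m^{k+1}/(k+1)+O(m^k)$. ∎

For standard attention, only $O(\sqrt n)$ tokens' worth of cache can be saved at constant slowdown. For tensor attention the amount is $O(n^{2/3})$. Memory beyond the cache, such as the precomputed Kronecker products of [CLL+25], gains at most a constant factor.

### 4.3 Proof Overview

We use a formal differential $\delta$ that vanishes on the inputs and detects algebraic independence. Each exponential $z=\exp(g)$ has a defect $\omega=\delta z/z-\delta g$, which measures the failure of the chain rule for $\delta$. The proof has three steps.

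1. A program of cost $T$ obeys the chain rule modulo a space of dimension at most $T$. This space is closed under ordinary differentiation.
2. Differentiating in the *new token* shows that this space, together with $\delta\sigma$, must contain the differential of every cache entry. A short state therefore forces many combinations of cache differentials into the space.
3. Differentiating in the *prompt* shows that one such combination at position $i$ forces in about $i^k$ dimensions for each head that it involves.

## 5 Main Algorithm: Recomputing the Oldest Tokens

**Lemma 5.1.** For all weights and all $0\le m\le n$, there is a decoder with memory $S(m)$ and cost at most $T_0(m)+\tau LN$ that is correct on every input.

*Proof.* Store $c_i^\ell$ for $2\le\ell\le L$ and $m<i\le n$. To decode, first run layers $1,\dots,L-1$ on the first $m$ tokens. By causality, this restores the missing entries. Then run all $L$ layers on $y$. A head at position $i$ uses $i^k-1$ exponentials, and there are $(L-1)m+L\le LN$ feed-forward evaluations. ∎

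For fixed width and feed-forward programs of bounded length, this algorithm takes $O(T_0(m))$ steps, including the free ones. So Corollary 4.2 also gives the optimal running time on a real RAM with a fixed finite instruction set that supports the model.

## 6 The Trade-off in the Finite-Precision Regime

We now allow finitely many tokens, short words and a large error probability. In exchange, the kernel becomes a black box. Section 6.1 defines the model and Section 6.2 proves the bound.

### 6.1 A Transformer with a Black-Box Kernel

Let $p$ be a prime, and identify the vocabulary $[p]$ with $\mathbb F_p$. A tuple with score $s$ now receives the unnormalized weight $\phi_s(\ell,h,i,J)\in[p]$, supplied by an oracle. The tuple $\mathbf 1$ always has weight 1. All other oracle entries are independent and uniform.

**Definition 6.1 (The model $\mathsf T_p$).** Position $i$ holds its index, its token, symbols $c_{h,i}\in\{0,\dots,p-1\}$ for $h\in[H]$, and an accumulator. The symbols and accumulator start at 0. Each layer acts as follows.

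- The query is the token and every key is 1. So all scores at position $i$ equal its token.
- The value of position $j$ is $(\mathbb 1[j=1],\ c_{h,j}\mathbb 1[1<j\le n])$ in slot 1. It is $(\mathbb 1[j=1],\mathbb 1[j=1])$ in the other slots.
- Head $h$ therefore returns $(1/Z_h,\,Y_h/Z_h)$. Here $Z_h$ is its total weight, and $Y_h$ is the sum, over $1<j\le\min\{i,n\}$, of $c_{h,j}$ times the weight of $(j,1,\dots,1)$.
- The feed-forward map recovers the integers $Z_h,Y_h$ by rounding. It sets $c_{h,i}=Z_h\bmod p$ and adds $\sum_h(Z_h+Y_h)$ to the accumulator modulo $p$.

The output token is the final accumulator of position $N$.

For $p\ge N^k$, precision $O(\log p)$ suffices. The cache has $(L-1)Hn$ symbols. The algorithm of Section 5 stores $(L-1)H(n-m)$ of them and makes $T_0(m)$ oracle calls.

### 6.2 Lower Bound for Decoders That Err

**Theorem 6.2.** There is an absolute constant $C_0$ for which the following holds. Suppose that:

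- $1\le m\le n$, $W=LHN^{k+1}$ and $p\ge C_0(S_0+W)^3$;
- the prompt consists of $n$ copies of a token $x$, and $(x,y)$ is a uniform pair of distinct tokens;
- a decoder receives the prompt, the token $y$, and $S_0$ bits $\alpha$ that depend arbitrarily on $\phi$;
- it also receives a state $\sigma\in\mathbb F_p^{(L-1)H(n-m)}$ that depends arbitrarily on $\phi$ and the prompt;
- with unlimited computation and at most $T$ oracle calls, it returns the output of $\mathsf T_p$ with probability at least $1/100$.

Then
$$T\ge\max\Big\{LH(N^k-1),\ \tfrac12(L-1)H\sum_{i\le\lceil m/2\rceil}(i^k-1)\Big\}=\Omega_k\big(LH(n^k+m^{k+1})\big).$$

*Proof.* Fix the coins by averaging, and assume $T\le W$. The state has entropy at most $S=W\log_2p$.

**Step 1: decoupling the advice.** Let $t=\lceil\sqrt p\rceil$. Sample disjoint random sets $\mathcal X,\mathcal Y\subset[p]$ of size $t$, and then uniform $x\in\mathcal X$ and $y\in\mathcal Y$. Let $\Xi$ consist of these two sets and all tables $\phi_s$ with $s\notin\mathcal X\cup\mathcal Y$.

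Stop the decoder, with output 0, if it reads a table indexed by $(\mathcal X\cup\mathcal Y)\setminus\{x,y\}$. Its queries are determined by $(\phi,x,y)$, so this has probability at most $2tT/(p-2)$. Success is now a function of $(\Xi,x,y,\alpha,\phi_x,\sigma,\phi_y)$.

Given $\Xi$, the remaining tables are independent. Also, $\alpha$ does not depend on $x$ or $y$, and $\sigma$ does not depend on $y$. Averaging mutual information over independent tables gives
$$I(\alpha;\phi_x\mid\Xi,x,y)\le S_0/t,\qquad I(\alpha,\sigma;\phi_y\mid\Xi,x,y,\phi_x)\le(S_0+S)/t.$$
Define an ideal experiment. Draw $(\Xi,x,y,\alpha)$ as before, then a fresh uniform $\phi_x$. Draw $\sigma$ from its true conditional law given these variables, or arbitrarily if that law is undefined. Finally draw a fresh uniform $\phi_y$.

The relative entropy of the real experiment with respect to the ideal one is the sum of the two mutual informations. By Pinsker's inequality, their total variation distance is at most $\sqrt{(2S_0+S)/t}$. For large $C_0$, the ideal success probability is therefore at least $1/200$.

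Fix $\Xi,x,y,\alpha$ and the coins used to draw $\sigma$, preserving this probability. Now $\phi_x,\phi_y$ are independent and uniform, and $\sigma$ is a function of $\phi_x$.

**Step 2: the first bound.** Call $\beta=(\ell,h,j)$ with $2\le\ell\le L$ and $2\le j\le n$ a *block*. There are $b=(L-1)H(n-1)$ blocks. The cached symbol $c_\beta$ is 1 plus a sum of $j^k-1$ entries of $\phi_x$. We call $j^k-1$ the *size* of the block. Different blocks use disjoint entries. In $\mathbb F_p$, the output is
$$F=\sum_{\ell,h,J}\phi_y(\ell,h,N,J)+\sum_\beta w_\beta c_\beta,\qquad w_\beta=\phi_y(\ell,h,N,(j,1,\dots,1)).$$
Given $\phi_x$, this is affine in $LH(N^k-1)$ uniform entries of $\phi_y$, with coefficients 1 or $1+c_\beta$. All coefficients are nonzero except with probability $b/p$. If $T<LH(N^k-1)$, some entry is unread, and the success probability is at most $(b+1)/p<1/200$.

**Step 3: the second bound.** Let $A_{\sigma_0}$ be the answer of the decoder run with state $\sigma_0$ and cut off after $T$ calls. By Fourier inversion, some nontrivial additive character $\chi$ satisfies
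$$|\mathbb E\,\chi(F-A_\sigma)|\ge1/200-1/p>p^{-1/2}.$$
Put $\psi_{\sigma_0}(\phi_x)=\mathbb E_{\phi_y}\chi(F-A_{\sigma_0})$. By Cauchy–Schwarz,
$$1/p<\sum_{\sigma_0}\mathbb E_{\phi_x}|\psi_{\sigma_0}|^2.$$
Expand each square using independent copies $\phi_y,\phi'_y$, with coefficient vectors $w,w'$. For fixed copies, the two runs read at most $2T$ entries of $\phi_x$. Suppose the blocks where $w\ne w'$ have total size above $2T$. Then every transcript leaves an entry with nonzero coefficient unread, so the expectation over $\phi_x$ is zero.

Let $b'$ be the largest number of blocks of total size at most $2T$. Since $w-w'$ is uniform and $b\le p$,
$$\mathbb E|\psi_{\sigma_0}|^2\le\binom b{b'}p^{b'-b}\le p^{2b'-b}.$$
Summing over states gives $1/p<p^{2b'-(L-1)H(m-1)}$. The exponent is an integer, so $b'\ge(L-1)H(\lceil m/2\rceil-1)$. The smallest total size of that many blocks is $(L-1)H\sum_{i\le\lceil m/2\rceil}(i^k-1)$, and this is at most $2T$. ∎

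## 7 Conclusion

For almost every transformer in our model, no lossless encoding improves asymptotically on storing recent tokens and recomputing old ones. Although the cache is determined by the prompt, nearly all of its size is needed for fast decoding.

The finite-precision problem for the actual softmax kernel remains open. Near-linear-time attention would allow near-linear-time decoding with no cache at all. An unconditional word-RAM version of our theorem would therefore imply a polynomially superlinear time lower bound for attention. A version under a standard complexity assumption is a natural next goal.

# Appendix

## A More Related Work

**Differential algebra and lower bounds.** The forms $\delta z/z-\delta g$ and the action of derivations on them come from Ax [Ax71]. The first half of Lemma B.4 is the Kolchin–Ostrowski argument [Kol68]. Transcendence degree is a classical tool for lower bounds with preprocessing [BCS97, Chapter 5]. Lower bounds with transcendental gates appear in [GV94, GSY95]. Marcotte and Bruna [MB26] use Ax's theorem in their study of interpolation by attention networks. Lemma B.7 is an infinitesimal identifiability statement in the spirit of [Fef94], with the cache in place of the weights.

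**Advice and oracles.** The proof of Theorem 6.2 draws on help bits for decision trees [NRS99] and on presampling and salting for random oracles [Unr07, CDGS18]. Proofs of space [DFKP15] use the same principle that a long table derived from a short seed must be stored or recomputed.

## B Time Lower Bound

Section B.1 makes the compressor analytic, and Section B.2 develops the algebraic tools. Section B.3 identifies the generic weights. Sections B.4 and B.5 prove the two main lemmas, and Section B.6 combines them.

### B.1 Reduction to an Analytic Compressor

**Lemma B.1.** Suppose a decoder has memory $S$ and cost $T$. Then there are an open box $B=B_X\times B_y$, an analytic map $\sigma:B_X\to\mathbb R^S$, and a program $\psi$ of cost at most $T$ such that $\psi(X,\sigma(X),y)=F(X,y)$ on $B$.

*Proof.* Take a program $\psi$ of the decoder and a rational box $B_X\times B_\sigma\times B_y$ whose closure lies in its domain. Define
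$$Z=\Big\{(X,\sigma)\in B_X\times B_\sigma:\ \int_{B_y}\|\psi(X,\sigma,y)-F(X,y)\|^2\,dy=0\Big\}.$$
There are countably many such sets. Every pair $(X,\sigma)$ from Definition 3.3 lies in one of them, because an analytic function that vanishes on a non-null subset of a box vanishes on the whole box.

Each $Z$ is the zero set of an analytic function, and hence a countable union of analytic submanifolds [BM88]. One of these manifolds has a non-null projection to the $X$ coordinates. By Sard's theorem, that projection is a submersion at some point. It therefore has a local analytic section $X\mapsto(X,\sigma(X))$. ∎

### B.2 Tools from Differential Algebra

Let $\mathbb K$ be the fraction field of the analytic functions on $B$. Let $\mathcal C\subset\mathbb K$ be the subfield of functions independent of $y$. Dimensions and spans are over $\mathbb K$ unless stated otherwise.

Let $\mathcal M=\Omega_{\mathbb K/\mathbb R(X,y)}$ be the space of Kähler differentials, with universal derivation $\delta:\mathbb K\to\mathcal M$. Thus $\delta$ is additive, satisfies the Leibniz rule, and vanishes on $\mathbb R(X,y)$. For a subfield $\mathcal K$, let $\mathcal M(\mathcal K)$ be the span of $\delta\mathcal K$. We use two standard facts.

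- **(D1)** Elements algebraically independent over $\mathcal K(X,y)$ have differentials that are linearly independent modulo $\mathcal M(\mathcal K)$ [Eis95, Chapter 16].
- **(D2)** Each partial derivative $\partial$ in a coordinate of $(X,y)$ preserves $\mathbb R(X,y)$. It therefore acts additively on $\mathcal M$ by $\partial(a\,\delta b)=(\partial a)\,\delta b+a\,\delta(\partial b)$ [Ax71].

A subspace is *stable* if all these partial derivatives preserve it. For $z=\exp(g)$, put $\omega=\delta z/z-\delta g$. Fact (D2) gives $\partial(\delta z/z)=\delta(\partial g)$, so
$$\partial\omega=0.\tag{1}$$

In the next lemmas, $(\mathcal D,\mathcal C_0)$ is one of two pairs: all partial derivatives with constant field $\mathbb R$, or the $y$-derivatives with constant field $\mathcal C$.

**Lemma B.2.** A subspace of $\mathbb K^a$ preserved by coordinatewise application of $\mathcal D$ has a basis in $\mathcal C_0^a$.

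*Proof.* Take the reduced row echelon basis. The derivative of a basis vector lies in the subspace and is zero in every pivot position. Hence it is zero. ∎

**Lemma B.3 (Chain rule up to cost).** Suppose that:

- $\psi$ is a program of cost at most $T$;
- $g$ is an analytic map from $B$ into its domain.

Then there is a stable subspace $\mathcal N\subset\mathcal M$ of dimension at most $T$ such that, entrywise,
$$\delta(\psi(g))\equiv D\psi(g)\,\delta g\pmod{\mathcal N}.$$
If $g$ is independent of $y$, we may take $\mathcal N\subset\mathcal M(\mathcal C)$.

*Proof.* It suffices to treat one step and add the subspaces. Arithmetic obeys the chain rule exactly. So does a simple root, as one sees by applying $\delta$ to its defining equation.

Consider a unary step $\varphi(g)$. If $g$ is constant there is nothing to prove. Otherwise, substituting $g$ embeds $E=\mathbb R(t,\varphi,\varphi',\dots)$ in $\mathbb K$. For $\xi\in E$, put
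$$\Delta(\xi)=\delta(\xi(g))-\xi'(g)\,\delta g.$$
This is a derivation that vanishes on $\mathbb R(t)$. Its values are therefore spanned by its values on a transcendence basis of $E$ over $\mathbb R(t)$. So they span a space of dimension at most the order of $\varphi$. By (D2), $\partial\Delta(\xi)=(\partial g)\Delta(\xi')$, so this space is stable. It lies in $\mathcal M(\mathcal C)$ if $g\in\mathcal C$. ∎

**Lemma B.4 (Generic temperature).** Suppose that:

- $\mathcal K\subset\mathbb K$ is countably generated over $\mathcal C_0$ and preserved by $\mathcal D$;
- $g_1,\dots,g_a\in\mathcal K$ are analytic, and no nontrivial integer combination of them lies in $\mathcal C_0$.

Then $\exp(\theta g_1),\dots,\exp(\theta g_a)$ are algebraically independent over $\mathcal K$ for all but countably many $\theta\in\mathbb R$.

*Proof.* Write $g_\mu=\sum_j\mu_jg_j$ for $\mu\in\mathbb Z^a$. If the exponentials are dependent, choose a relation $\sum_\mu b_\mu\exp(\theta g_\mu)=0$ over $\mathcal K$ with the fewest nonzero terms. Divide by one term, so that this term becomes 1. Applying any $\partial\in\mathcal D$ gives a shorter relation, which must be trivial. So every term lies in $\mathcal C_0$, and $\exp(\theta g_\mu)\in\mathcal K$ for some $\mu\ne0$.

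Fix $\mu\ne0$, and choose $\partial\in\mathcal D$ with $\partial g_\mu\ne0$. The function $\exp(\theta g_\mu)$ is an eigenvector of the $\mathcal C_0$-linear operator $(\partial g_\mu)^{-1}\partial$, with eigenvalue $\theta$. These functions are thus linearly independent over $\mathcal C_0$. It follows that $\mathbb Q$-independent values of $\theta$ give algebraically independent functions.

Since $\mathcal K$ has countable transcendence degree over $\mathcal C_0$, the set $\{\theta:\exp(\theta g_\mu)\in\mathcal K\}$ spans a $\mathbb Q$-space of countable dimension. So it is countable. Take the union over $\mu$. ∎

### B.3 Generic Weights

For a position $i$ and a layer $\ell$, consider the entries of
$$x_i^j,\ \nu(x_i^j),\ D\nu(x_i^j)\quad(0\le j\le\ell),\qquad z^j_{h,i,J},\ Df_j(u_i^j)\quad(1\le j\le\ell).$$
Let $\mathcal K_\ell\subset\mathcal C$ be the field generated over $\mathbb R$ by these entries for $i\le n$ and all their partial derivatives. Let $\mathcal K'_\ell$ be generated over $\mathcal C$ by these entries for $i=N$ and all their $y$-derivatives. For $\ell<L$ and $i\le n$, define the $r\times d$ matrix
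$$\Gamma_{\ell,i}=C^{\ell+1}\,D\nu(x_i^\ell)\,Df_\ell(u_i^\ell)\,O^\ell.$$

**Definition B.5 (Regular weights).** The weights are *regular* if the following hold in every layer $\ell$. In (R3)–(R5), the coordinates of $\bar x_1,\dots,\bar x_N$ are treated as indeterminates.

- **(R1)** $O$ is invertible, no $V_{h,t}C$ has a zero row, and the kernels of all the $K_{h,t}$ and $V_{h,t}$ intersect in $\{0\}$.
- **(R2)** The map $(x_i)_{i\le N}\mapsto(u_i)_{i\le N}$ has Jacobian determinant not identically zero.
- **(R3)** For each $h$, the polynomials $g_{h,i,J}$ with $i\le N$ and $J\ne\mathbf i$ are linearly independent over $\mathbb R$.
- **(R4)** For each $h$ and $t$, the $d_0$ coordinates of $q_{h,N}\odot\bigodot_{t'\ne t}R_NK_{h,t'}c_N$ are linearly independent over $\mathbb R$.
- **(R5)** For each $h$, any $d_0+1$ or fewer of the vectors $v_{h,J}$ are affinely independent over $\mathbb R(\bar x)$.
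- **(R6)** If $\ell<L$ and $i\le n$, any $r$ columns of $\Gamma_{\ell,i}$ are linearly independent over $\mathbb K$.
- **(R7)** The $z^\ell_{h,i,J}$ with $i\le n$ and $J\ne\mathbf i$ are algebraically independent over $\mathcal K_{\ell-1}$. The $z^\ell_{h,N,J}$ with $J\ne\mathbf N$ are algebraically independent over $\mathcal K'_{\ell-1}$.

By (R2) and the assumption on $f_\ell$, the maps from $(X,y)$ to $(x_i^\ell)_i$, $(u_i^\ell)_i$ and $(\nu(x_i^\ell))_i$ are local diffeomorphisms almost everywhere. Their Jacobians are block triangular. This has two consequences.

- **(C1)** A nonzero analytic function remains nonzero when evaluated at one of these tuples. In particular, $D\nu(x_i^\ell)$, $Df_\ell(u_i^\ell)$ and $\partial u_i^\ell/\partial x_i^{\ell-1}$ are invertible over $\mathbb K$.
- **(C2)** The coordinates of $\nu(x_N^\ell)$ are algebraically independent over $\mathcal C$.

**Lemma B.6.** Regularity does not depend on the box $B$, and almost all attention weights are regular.

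*Proof.* Conditions (R1)–(R6) consist of finitely many requirements. Each says that some analytic function of the weights and inputs, such as a sum of squares of minors, is not identically zero in the inputs. This does not depend on $B$. It suffices to find one witness for each requirement separately.

Condition (R1) holds generically because $r\le2kGd_0$. For (R2), take $O=0$. For (R3)–(R5), take $C=(I_r\ \ 0)$ and omit the index $h$. Let $e_t$ denote the standard basis vectors.

**(R3).** Take $Q=b_0e_1^\top$ and $K_t=b_te_t^\top$, which is possible since $k\le r$. Then
$$\langle q_i,\kappa_J\rangle=\Big\langle R_ib_0,\bigodot_tR_{j_t}b_t\Big\rangle\ \bar x_{i,1}\prod_t\bar x_{j_t,t}.$$
For generic $b_0,\dots,b_k$, all the coefficients are nonzero. The monomial determines $i$ as its largest position, and then determines $J$. So the scores are independent, and so are the differences $g_{i,J}$.

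**(R4).** Take $R_NQ=(I_{d_0}\ \ 0)$, and let every row of every $R_NK_{t'}$ be $e_1^\top$. The coordinates are then the distinct monomials $\bar x_{N,j}\,\bar x_{N,1}^{k-1}$ for $j\le d_0$.

**(R5).** Choose $c_1,\dots,c_N\in\mathbb R^r$ in general position. Let $I$ be a set of at most $d_0+1\le r+1$ tuples. We claim that the tensors $c_J=c_{j_1}\otimes\dots\otimes c_{j_k}$, for $J\in I$, are affinely independent.

If each slot takes at most $r$ values on $I$, the tensors belong to a tensor product basis, and the claim holds. Otherwise some slot, say the first, takes $r+1$ values. Those vectors have a relation $\sum_J\alpha_Jc_{j_1}=0$, unique up to scaling, with every $\alpha_J\ne0$ and $\sum_J\alpha_J\ne0$.

A nontrivial relation $\sum_J\gamma_Jc_J=0$ then forces $\gamma_J\,c_{j_2}\otimes\dots\otimes c_{j_k}=\alpha_JW$ for one nonzero tensor $W$. If $k\ge2$ then $r\ge2$, so distinct $c_j$ are not proportional. Hence all the tails $(j_2,\dots,j_k)$ agree, and $\gamma$ is proportional to $\alpha$. So $\sum_J\gamma_J\ne0$, which proves the claim.

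By the claim, the vectors $(\prod_t\lambda_t(c_{j_t}))_{J\in I}$, over all linear forms $\lambda_1,\dots,\lambda_k$, span $\mathbb R^I$ together with the all-ones vector. Choose $|I|-1\le d_0$ of them that complete the all-ones vector to a basis. Use their forms as rows of $V_1,\dots,V_k$.

**(R6).** Let the first $\ell$ layers satisfy (R1) and (R2). At some input, the matrix $D\nu\,Df_\ell\,O^\ell$ is invertible. The choice of $C^{\ell+1}$ then makes $\Gamma_{\ell,i}$ any desired matrix at that input.

**(R7).** We first check measurability. All the generators above are globally analytic in the weights and inputs. Such functions $\varphi_1,\dots,\varphi_a$ are linearly independent over $\mathcal C$ exactly when $\det(\varphi_i(X,y_j))_{i,j}\not\equiv0$. Over $\mathbb R$, the test is $\det(\varphi_i(X_j,y_j))_{i,j}\not\equiv0$. Both tests are open conditions on the weights and do not depend on $B$.

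Applying them to monomials shows that transcendence degrees of finite sets of generators are Borel functions of the weights. Condition (R7) is a countable conjunction of equalities between such degrees. So it is Borel and does not depend on $B$.

Now assume (R1)–(R6), and adjoin the exponentials of layer $\ell$ one head at a time. Treat the prompt and the new token separately. The field generated before head $h$ is preserved by the relevant derivatives and does not depend on $Q_h^\ell$.

By (R3) and (C1), a nontrivial integer combination of the prompt's $g_{h,i,J}$ is nonconstant. A nontrivial combination of the $g_{h,N,J}$ is a nonzero polynomial in which every monomial involves $\bar x_N$. By (C1) and (C2), it is not in $\mathcal C$.

Replacing $Q_h^\ell$ by $\theta Q_h^\ell$ multiplies these scores by $\theta$. By Lemma B.4, independence at this head fails for only countably many $\theta$ on each such ray. Fubini's theorem in polar coordinates shows that the failure set is null. ∎

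From now on the weights are regular. For $J\ne\mathbf i$, write
$$\omega^\ell_{h,i,J}=\delta z^\ell_{h,i,J}/z^\ell_{h,i,J}-\delta g^\ell_{h,i,J}.$$

### B.4 The Output Detects Every Change of the Cache

Let $\widetilde F(y;c,\beta)$ be the computation of the new token with two modifications. The vectors $c=(c_i^\ell)_{\ell\le L,\,i\le n}$ are independent parameters. Also, a parameter $\beta^\ell_{h,J}$ is added to each $g^\ell_{h,N,J}$ with $J\ne\mathbf N$.

Let $A$ be the Jacobian of $\widetilde F$ in $(c,\beta)$, evaluated at the true $c$ and at $\beta=0$. It is a matrix over $\mathbb K$ with $d$ rows.

**Lemma B.7.** The columns of $A$ are linearly independent over $\mathcal C$.

*Proof.* Suppose $A(\dot c,\dot\beta)=0$ for a nonzero vector $(\dot c,\dot\beta)$ over $\mathcal C$. A dot will denote the first-order variation of a quantity in this direction. Let $\ell$ be the last layer with $(\dot c^\ell,\dot\beta^\ell)\ne0$, and put $\eta=\dot x_N^{\ell-1}$. By induction over the earlier layers, $\eta$ has entries in $\mathcal K'_{\ell-1}$.

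The parameters of later layers do not vary. By (C1), the output variation is therefore an invertible matrix times $\dot u_N^\ell$, so $\dot u_N^\ell=0$. From here on we omit $\ell$ and the row index $N$.

Let $\eta_h$ be block $h$ of $-O^{-1}\eta$. Put $\zeta_{h,J}=\dot g_{h,J}+\dot\beta_{h,J}$ for $J\ne\mathbf N$, and $\zeta_{h,\mathbf N}=0$. The equation $\dot a_h=\eta_h$ reads
$$\sum_J\pi_{h,J}\Big(\dot v_{h,J}+\zeta_{h,J}\Big(v_{h,J}-\sum_{J'}\pi_{h,J'}v_{h,J'}\Big)\Big)=\eta_h.\tag{2}$$
Everything in (2) except $\pi$ has entries in $\mathcal K'_{\ell-1}$. The $\pi_{h,J}$ with $J\ne\mathbf N$ generate the same field as the $z_{h,J}$. By (R7), they are algebraically independent over $\mathcal K'_{\ell-1}$. So (2) remains true when $\pi_h$ is replaced by any vector with sum 1.

Substituting the unit vector at $J$ gives $\dot v_{h,J}=\eta_h$ for every $J$. For $J=\mathbf N$, these equations say
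$$\eta+O(\dot v_{1,\mathbf N},\dots,\dot v_{H,\mathbf N})=0.$$
The left side is the Jacobian of the one-token map $x_1\mapsto u_1$, evaluated at $x_N^{\ell-1}$ and applied to $\eta$. This Jacobian is the first diagonal block in (R2), so it is invertible by (C1). Hence $\eta=0$, and all $\dot v_{h,J}$ vanish.

Next put mass $1/2$ on each of $J$ and $\mathbf N$. Equation (2) gives $\zeta_{h,J}(v_{h,J}-v_{h,\mathbf N})=0$. By (R5), $\zeta_{h,J}=0$.

Finally, let $J$ have $j\le n$ in slot $t$ and $N$ in every other slot. Since $\eta=0$, the equations $\dot v_{h,J}=0$ and $\zeta_{h,J}=0$ become
$$V_{h,t}\dot c_j\odot\bigodot_{t'\ne t}V_{h,t'}c_N=0,$$
$$\Big\langle q_{h,N}\odot\bigodot_{t'\ne t}R_NK_{h,t'}c_N,\ R_jK_{h,t}\dot c_j\Big\rangle+\dot\beta_{h,J}=0.$$
The first gives $V_{h,t}\dot c_j=0$, by (R1). By (C2), the second is a polynomial identity in $\bar x_N$ over $\mathcal C$. Its part of degree $k$ gives $K_{h,t}\dot c_j=0$, by (R4).

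These conclusions hold for all $h$ and $t$, so $\dot c_j=0$ by (R1). Now every $\dot g_{h,J}$ is zero, and hence $\dot\beta_{h,J}=\zeta_{h,J}=0$. This contradicts the choice of $\ell$. ∎

### B.5 The Cost of Missing Dimensions

For $\ell<L$ and $i\le n$, define
$$\gamma_{\ell,i}=C^{\ell+1}\,D\nu(x_i^\ell)\,Df_\ell(u_i^\ell)\,\delta u_i^\ell\in\mathcal M^r.$$
This is what $\delta c_i^{\ell+1}$ would be if $f_\ell$ obeyed the chain rule exactly.

**Lemma B.8.** Suppose that:

- $\mathcal N\subset\mathcal M$ is a stable subspace;
- modulo $\mathcal N$, the entries of all the $\gamma_{\ell,i}$ span a space of dimension at most $S(m)$.

Then
$$\dim\mathcal N\ge(L-1)H\sum_{i\le m}(i^k-d_0-2)_+.$$

*Proof.* **Step 1: separating positions and layers.** For $1\le\ell<L$ and $0\le i\le n$, put
$$\mathcal M_{\ell,i}=\mathcal M(\mathcal K_{\ell-1})+\operatorname{span}\{\omega^\ell_{h,j,J}:j\le i\}.$$
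These spaces increase in lexicographic order, and they are stable by (1).

The coordinates of $y$ are algebraically independent over $\mathcal C$. So the first part of (R7) also holds over $\mathcal K_{\ell-1}(y)$. By (D1), the $\omega^\ell_{h,i,J}$ form a basis of $\mathcal M_{\ell,i}/\mathcal M_{\ell,i-1}$.

Let $U_{\ell,i}$ be the image of $\mathcal N\cap\mathcal M_{\ell,i}$ in this quotient, written in this basis. Then
$$\dim\mathcal N\ge\sum_{\ell,i}\dim U_{\ell,i}.\tag{3}$$
By (1), derivatives act coordinatewise on the quotient. Lemma B.2 shows that $U_{\ell,i}$ has a basis of real vectors.

The inputs, scores and values of layer $\ell$ on the prompt lie in $\mathcal K_{\ell-1}$. Applying $\delta$ to the softmax therefore gives
$$\gamma_{\ell,i}\equiv\Gamma_{\ell,i}\Big(\sum_{J\ne\mathbf i}\pi^\ell_{h,i,J}\,(v^\ell_{h,J}-a^\ell_{h,i})\,\omega^\ell_{h,i,J}\Big)_{h\in[H]}\pmod{\mathcal M(\mathcal K_{\ell-1})}.\tag{4}$$
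In particular, the entries of $\gamma_{\ell,i}$ lie in $\mathcal M_{\ell,i}$.

Let $\Lambda$ be the space of tuples $(\lambda_{\ell,i})$, with $\lambda_{\ell,i}\in\mathbb K^r$, such that $\sum\lambda_{\ell,i}^\top\gamma_{\ell,i}\in\mathcal N$. By hypothesis, $\dim\Lambda\ge(L-1)mr$.

Let $\Lambda_{\ell,i}\subset\mathbb K^r$ consist of the $(\ell,i)$ components of those tuples in $\Lambda$ whose later components vanish. With $\rho_{\ell,i}=\dim\Lambda_{\ell,i}$, we have
$$0\le\rho_{\ell,i}\le r,\qquad\sum_{\ell,i}\rho_{\ell,i}\ge(L-1)mr.\tag{5}$$

**Step 2: many heads are involved.** Fix $(\ell,i)$ with $\rho=\rho_{\ell,i}>0$. For $\lambda\in\Lambda_{\ell,i}$, split $\lambda^\top\Gamma_{\ell,i}$ into blocks $\mu_1,\dots,\mu_H\in\mathbb K^{d_0}$. Let $\mathcal H$ be the set of heads for which $\mu_h\ne0$ for some $\lambda$. Since $\mathbb K$ is infinite, a single $\lambda$ has $\mu_h\ne0$ for all $h\in\mathcal H$. Fix this $\lambda$.

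The columns of $\Gamma_{\ell,i}$ belonging to heads outside $\mathcal H$ are orthogonal to $\Lambda_{\ell,i}$. They span at most $r-\rho<r$ dimensions, so by (R6) there are at most $r-\rho$ of them. Since $r\le Hd_0$,
$$|\mathcal H|\ge H-\frac{r-\rho}{d_0}\ge\frac{\rho H}{r}.\tag{6}$$

**Step 3: each involved head is expensive.** Omit $\ell$ and $i$ from the notation for $\pi$, $v$ and $a$. For $J\in[i]^k$, put
$$w_{h,J}=\pi_{h,J}\big(\langle\mu_h,v_{h,J}\rangle-\alpha_h\big),\qquad\alpha_h=\langle\mu_h,a_h\rangle.$$
By (4), the vector $(w_{h,J})_{h,\,J\ne\mathbf i}$ lies in $U_{\ell,i}$. Also $\sum_Jw_{h,J}=0$ for each $h$. Since $U_{\ell,i}$ has a real basis, all the $w_{h,J}$ are real linear combinations of $\dim U_{\ell,i}$ elements of $\mathbb K$. Hence $\mathcal K_{\ell-1}(w)$ has transcendence degree at most $\dim U_{\ell,i}$ over $\mathcal K_{\ell-1}$.

Fix $h\in\mathcal H$. Call $J$ *exceptional* if $\langle\mu_h,v_{h,J}\rangle=\alpha_h$. The exceptional values lie on an affine hyperplane. By (R5) and (C1), their number $b$ is at most $d_0$, and they are affinely independent.

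So $(\mu_h,\alpha_h)$ satisfies $b$ independent linear equations over $\mathcal K_{\ell-1}$. Adjoining it raises the transcendence degree by at most $d_0+1-b$. Adjoining the exceptional $\pi_{h,J}$ raises it by at most $b$ more. Every other $\pi_{h,J}$ is then in the field, because
$$\pi_{h,J}=\frac{w_{h,J}}{\langle\mu_h,v_{h,J}\rangle-\alpha_h}.$$

Do this for all $h\in\mathcal H$. The resulting field contains the ratios $z_{h,J}=\pi_{h,J}/\pi_{h,\mathbf i}$. By (R7), these include $|\mathcal H|(i^k-1)$ elements algebraically independent over $\mathcal K_{\ell-1}$. Therefore
$$|\mathcal H|(i^k-1)\le\dim U_{\ell,i}+|\mathcal H|(d_0+1).$$

**Step 4: summing.** Combining this with (3) and (6) gives
$$\dim\mathcal N\ge H\sum_{\ell,i}\frac{\rho_{\ell,i}}r\,(i^k-d_0-2)_+.$$
By (5), the coefficients $\rho_{\ell,i}/r$ lie in $[0,1]$ and sum to at least $(L-1)m$. The right side is smallest when they equal 1 for $i\le m$ and 0 otherwise. ∎

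### B.6 Proof of the Lower Bound

**Theorem B.9 (Full version of Theorem 4.1).** Suppose that:

- the attention weights are regular, as almost all are by Lemma B.6;
- a decoder has memory $S$ and cost $T$;
- either $m=0$, or $1\le m\le n$ and $S\le S(m)$.

Then
$$T\ \ge\ LH(N^k-1)-\tau L+(L-1)\Big(H\sum_{i\le m}(i^k-d_0-2)_+-\tau n\Big)_+.$$

*Proof.* Take $B$, $\sigma$ and $\psi$ from Lemma B.1. Apply Lemma B.3 to $\psi$ at $(X,\sigma(X),y)$, and to each $f_\ell$ at $u_N^\ell$. The sum $\mathcal N_0$ of the resulting spaces is stable, and
$$\dim\mathcal N_0\le T+\tau L.\tag{7}$$
Let $\Sigma\subset\mathcal M(\mathcal C)$ be the span of the $S$ entries of $\delta\sigma$. Put $\mathcal P=\mathcal N_0+\Sigma$. The $y$-derivatives preserve $\mathcal P$. Since $\delta X=0$ and $\delta y=0$, the entries of $\delta F$ lie in $\mathcal P$.

**Recovering the cache.** Let $\xi$ list the entries of all $\delta c_i^\ell$ with $i\le n$, followed by all $\omega^\ell_{h,N,J}$. Apply $\delta$ to the true computation of the new token. Its algebraic steps obey the chain rule, and its feed-forward steps do so modulo $\mathcal N_0$. Each exponential satisfies $\delta z=z(\delta g+\omega)$. This is the chain rule for $\exp(g+\beta)$ at $\beta=0$, with $\omega$ in place of $\delta\beta$. Hence
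$$\delta F\equiv A\xi\pmod{\mathcal N_0}.$$

Let $\mathcal R$ be the space of row vectors $a$ with $a\xi\in\mathcal P$. It contains the rows of $A$. The $y$-derivatives annihilate $\xi$, so they preserve $\mathcal R$. By Lemma B.2, $\mathcal R$ has a basis over $\mathcal C$.

If $\mathcal R$ were a proper subspace, some nonzero vector over $\mathcal C$ would be orthogonal to it, and hence to the rows of $A$. This contradicts Lemma B.7. So **every entry of $\xi$ lies in $\mathcal P$**.

**The cost of the new token.** By (R7) and (D1), the $\omega^\ell_{h,N,J}$ of layer $\ell$ are independent modulo $\mathcal M(\mathcal K'_{\ell-1})$. That space contains $\mathcal M(\mathcal C)$ and the corresponding forms of all earlier layers. So all $LH(N^k-1)$ forms are independent modulo $\mathcal M(\mathcal C)$.

They lie in $\mathcal P\subset\mathcal N_0+\mathcal M(\mathcal C)$. With $\mathcal N_1=\mathcal N_0\cap\mathcal M(\mathcal C)$, this gives
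$$\dim\mathcal N_0\ge LH(N^k-1)+\dim\mathcal N_1.\tag{8}$$
Together with (7), this proves the case $m=0$.

**The cost of the missing memory.** The space $\mathcal N_1$ is stable, since $\mathcal N_0$ and $\mathcal M(\mathcal C)$ are. The entries of each $\delta c_i^\ell$ with $i\le n$ lie in $\mathcal P\cap\mathcal M(\mathcal C)=\mathcal N_1+\Sigma$.

Apply Lemma B.3 to $f_\ell$ at $u_i^\ell$ for all $\ell<L$ and $i\le n$. Add the resulting spaces to $\mathcal N_1$, and call the sum $\mathcal N$. It is stable, and $\dim\mathcal N\le\dim\mathcal N_1+\tau n(L-1)$.

Now $\gamma_{\ell,i}\equiv\delta c_i^{\ell+1}\pmod{\mathcal N}$. So the entries of the $\gamma_{\ell,i}$ span at most $\dim\Sigma\le S(m)$ dimensions modulo $\mathcal N$. Lemma B.8 gives
$$\dim\mathcal N_1\ge(L-1)\Big(H\sum_{i\le m}(i^k-d_0-2)_+-\tau n\Big)_+.$$
Combining this with (7) and (8) proves the theorem. Theorem 4.1 follows because $H(d_0+1)\le2d$. ∎
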